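# Optimality of linear decision rules among invariant approximations of hard uncertain convex inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints that are convex in the uncertain parameters rarely have a tractable robust counterpart. For polyhedral uncertainty, Roos, den Hertog, Ben-Tal, de Ruiter and Zhen derived a general safe approximation from linear decision rules. In this paper, we prove that no tractable invariant method improves on their approximation, on any instance. A method is *tractable* if it has polynomial-size formulations, over semidefinite cones and cones of dimension at most three, when the data are polyhedral. It is *invariant* if it is monotone under affine reformulations that weaken the constraint, and continues to accept a constraint after homogenization. Under tractability and monotonicity alone, we show that the linearization of an accepted constraint at any vertex of the uncertainty set is certified by linear decision rules. The results need no complexity assumption and apply to every closed convex constraint function. We discuss consequences for norm, sum-of-max and log-sum-exp constraints, and for two-stage problems with fixed recourse.

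## 1 Introduction

Robust Optimization protects a decision against every scenario in an uncertainty set. Its usefulness depends on being able to rewrite the resulting constraints in tractable form (Ben-Tal et al., 2009). Duality does this for constraints that are concave in the uncertain parameters (Ben-Tal et al., 2015). For constraints that are convex in these parameters, one usually has to accept a safe approximation.

Roos et al. (2019) give such an approximation for an arbitrary convex function and a polyhedral uncertainty set. They pass to an adjustable linear problem and substitute the linear decision rules of Ben-Tal et al. (2004). They point out that the quality of these rules is poorly understood in their setting, and suggest nonlinear rules and Fourier–Motzkin elimination (Zhen et al., 2018) as refinements. They also examine how the approximation reacts to rewriting the constraint. This raises a basic question. Is there a better general-purpose approximation that behaves equally well under rewriting?

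Earlier work analyzes particular approximations. Performance bounds for linear rules are due to Bertsimas and Goyal (2012) and El Housni and Goyal (2021), and a recent preprint (arXiv:2612.13389) determines when they are exact for all right-hand sides. Thomä et al. (2024) show that certain piecewise affine rules bring no improvement. Stronger approximations have been built from products of constraints and semidefinite programming (Kellner and Theobald, 2016; Xu and Hanasusanto, 2018; Bertsimas et al., 2023). In convex geometry, the certificate given by linear rules is known as the minimal tensor product of two cones. Aubrun et al. (2021) determine when it is exact, and Aubrun et al. (2022) study a hierarchy that refines it.

In this paper, we compare linear decision rules with all polynomial-size conic approximations at once. Our main result is a dichotomy for each individual homogeneous constraint. If linear rules certify it, then a small linear program certifies all its consequences in a fixed family of test problems. If they do not, then no polynomial-size conic formulation does (Theorem 1).

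Two optimality results follow. A tractable monotone method cannot beat linear rules to first order at a vertex of the uncertainty set (Theorem 2). If the method also respects homogenization, it cannot beat them anywhere (Theorem 3). Thus every tractable improvement of the approximation of Roos et al., even on a single instance, must give up one of these two forms of invariance. We show by example that none of the three hypotheses of Theorem 3 can be dropped. The results concern conic formulations, not arbitrary algorithms.

The closest results of this type are those of Chan et al. (2016) and Lee et al. (2015). They show that standard hierarchies are optimal among polynomial-size relaxations of Boolean constraint satisfaction problems. We use the lifting theorem of Lee et al. as a black box. The new ingredient is a construction that turns any constraint missed by linear rules into Boolean functions of unbounded sum-of-squares degree. It hides a global linear equation in a network flow, an idea familiar from Tseitin formulas (Grigoriev, 2001).

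Section 2 introduces the framework and states the results. Section 3 proves the lower bound, and Section 4 contains applications. Two technical proofs are given in the appendices.

**Notation.** For a nonempty closed convex set $X$, let $\hat X$ be the closure of the cone generated by $X\times\{1\}$. The dual of a cone $K$ is $K^*$. The perspective $tf(z/t)$ denotes the recession function $f_\infty(z)$ when $t=0$. Hence, for closed proper convex $f$,
$$\widehat{\operatorname{epi} f}=\{(z,v,t)\mid t\ge 0,\ tf(z/t)\le v\}$$
(Rockafellar, 1970, Section 8). We write $[n]=\{1,\dots,n\}$, and $D_i$ for column $i$ of a matrix $D$.

## 2 The Robust Counterpart

### 2.1 Reformulation to a Containment Problem

We consider the constraint
$$f(A(x)\zeta+b(x))\le 0\qquad \forall \zeta\in U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\}, \tag{P}$$
where $f$ is closed, proper and convex, and $A,b$ are affine. We assume that $U$ contains a strictly positive vector. For nonempty $U$, this is arranged by deleting the coordinates that vanish on $U$. Since $A$ and $b$ are affine in $x$, we may treat $(A,b)$ itself as the variable.

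An *instance* $(U,C,T)$ consists of a polyhedron $U$ that has a vertex, a nonempty closed convex set $C\subseteq\mathbb R^p$, and an affine map $T:U\to\mathbb R^p$. It is *feasible* if $T(U)\subseteq C$. Constraint (P) corresponds to $C=\operatorname{epi} f$ and $T(\zeta)=(A\zeta+b,0)$.

A *method* $\mathcal S$ assigns to each pair $(U,C)$ a set $\mathcal S(U,C)$ of feasible maps, which it is said to *accept*. It is *exact* for $(U,C)$ if it accepts every feasible map.

### 2.2 Safe Approximation

The approximation of Roos et al. (2019, Theorem 3) asks for $u,V,r$ such that
$$
\begin{aligned}
d^\top u+(1+d^\top r)\,f\!\left(\frac{b+V^\top d}{1+d^\top r}\right)&\le0, & 1+d^\top r&\ge0,\\
-D_i^\top u+(-D_i^\top r)\,f\!\left(\frac{A_i-V^\top D_i}{-D_i^\top r}\right)&\le0, & -D_i^\top r&\ge0,\qquad i\in[L].
\end{aligned}\tag{1}
$$
We use a coordinate-free version. Let $\mathcal L(U,C)$ be the set of maps $T$ that admit a finite decomposition
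$$(T(\zeta),1)=\sum_j s_j(\zeta)\,y_j\qquad\forall\zeta\in U, \tag{2}$$
with $y_j\in\hat C$ and each $s_j$ affine and nonnegative on $U$. Such maps are feasible. If $C$ is a cone, then $\hat C=C\times\mathbb R_+$, and (2) amounts to $T=\sum_j s_jy_j$ with $y_j\in C$.

**Lemma 1.** *System (1) is solvable if and only if $\zeta\mapsto(A\zeta+b,0)$ belongs to $\mathcal L(U,\operatorname{epi}f)$.*

*Proof.* Stack $V^\top$, $-u^\top$ and $r^\top$ into a matrix $Y$. Then (1) says that
$$y_0=(b,0,1)+Yd\qquad\text{and}\qquad y_i=(A_i,0,0)-YD_i$$
lie in $\widehat{\operatorname{epi} f}$. In that case $y_0+\sum_i\zeta_iy_i=(A\zeta+b,0,1)$ on $U$, which is (2).

Conversely, by Farkas' lemma each $s_j$ in (2) is a nonnegative combination of $1,\zeta_1,\dots,\zeta_L$ on $U$. So the last identity holds on $U$ for some $y_0,\dots,y_L\in\widehat{\operatorname{epi} f}$. The affine hull of $U$ is $\{\zeta\mid D\zeta=d\}$. The difference of the two sides therefore equals $Y(d-D\zeta)$ for some $Y$. □

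### 2.3 Alternative Formulations

We now define three properties of a method $\mathcal S$. The first says that shrinking the uncertainty set, relaxing the constraint or changing coordinates never makes the method fail.

**Monotonicity.** If $T\in\mathcal S(U,C)$, and $W,V$ are affine maps with $W(U')\subseteq U$ and $V(C)\subseteq C'$, then $V\circ T\circ W\in\mathcal S(U',C')$.

The concave preprocessing in Theorem 4 of Roos et al. (2019) is a special case, because it enlarges the epigraph. Moreover, whatever a monotone method accepts for $C=\{z\mid f(z)\le0\}$ it also accepts for $C=\operatorname{epi}f$. Our results thus cover both ways of reading (P).

For the second property, write $T(\zeta)=A\zeta+b$ and let
$$U^\triangle=\{(\zeta,\lambda)\in\hat U\mid\lambda\le1\},\qquad \hat T(\zeta,\lambda)=(A\zeta+\lambda b,\lambda).$$

**Homogeneity.** If $T\in\mathcal S(U,C)$, then $\hat T\in\mathcal S(U^\triangle,\hat C)$.

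For (P), the homogenized instance is the equivalent constraint $\lambda f((A\zeta+\lambda b)/\lambda)\le0$ on $U^\triangle$. If $U$ is a polytope, then $U^\triangle$ is obtained by adding to $U\times\{1\}$ one affinely independent scenario, the origin, at which the constraint holds trivially. We call a method *invariant* if it is monotone and homogeneous.

A *conic formulation of size $N$* describes a set as an affine image of an affine section of a product of cones of total dimension at most $N$. Each factor must be a positive semidefinite cone or a closed convex cone of dimension at most three. This includes linear, second-order, exponential and power cone formulations.

**Tractability.** Suppose that $U$ is a polytope with at most $n$ defining inequalities, $C$ is a cone with at most $n$ generators, and both lie in dimension at most $n$. Then $\mathcal S(U,C)$ has a conic formulation of size bounded by a fixed polynomial in $n$.

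Nothing is required for other pairs $(U,C)$, and the formulations need not be efficiently constructible.

Finally, a *generalized simplex* is a product of a standard simplex and a nonnegative orthant, possibly of dimension zero.

**Lemma 2.** *The method $\mathcal L$ is invariant, tractable, and exact whenever $U$ is a generalized simplex.*

*Proof.* For monotonicity, replace $s_j$ by $s_j\circ W$ and $y_j$ by $\hat Vy_j$ in (2). For homogeneity, extend each $s_j$ to a linear function on $\hat U$.

If $U$ has slack functions $s_1,\dots,s_n$, and $C$ has generators $g_1,\dots,g_n$, put $s_0=1$. By Farkas' lemma,
$$\mathcal L(U,C)=\Big\{\sum_{j,k}B_{jk}s_jg_k\ \Big|\ B\ge0\Big\},$$
which proves tractability.

On a generalized simplex, take the coordinates as the $s_j$, and the images of the vertices and rays as the $y_j$. □

### 2.4 Optimality

The lower bound uses one fixed family of test problems. For $m\ge5$, let $\mathcal P_m$ be the space of multilinear polynomials of degree at most five on $\{0,1\}^m$. Let $C_m\subseteq\mathcal P_m$ be the cone generated by the indicator functions of the assignments to five variables. It contains every nonnegative function of at most five variables. Define
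$$U_m=\{\mu\in\mathcal P_m^*\mid \mu(1)=1,\ \mu\ge0\text{ on }C_m\}.$$
This is a Sherali–Adams polytope. It contains the evaluation functional $\delta_\xi$ of each $\xi\in\{0,1\}^m$. The dimensions, the number of inequalities of $U_m$ and the number of generators of $C_m$ are all $O(m^5)$.

A *consequence* of an instance $(U,C,T)$ is a map $V\circ T\circ W$, where $W,V$ are affine, $W(U_m)\subseteq U$ and $V(C)\subseteq C_m$.

**Theorem 1.** *Let $U$ be a polyhedron with vertex $0$, let $K$ be a closed convex cone, and let $A$ be linear with $A(U)\subseteq K$. Let $N(m)$ be the least size of a conic formulation of a set of feasible maps for $(U_m,C_m)$ that contains all consequences of $(U,K,A)$.*

1. *If $A\in\mathcal L(\operatorname{cone}U,K)$, then $N(m)=O(m^{10})$.*
2. *Otherwise, $N(m)/m^c\to\infty$ for every constant $c$.*

Part 1 follows from Lemma 2 by taking the set $\mathcal L(U_m,C_m)$. Part 2 is proved in Section 3. We first derive the two optimality results.

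**Theorem 2.** *Let $\mathcal S$ be monotone and tractable, let $T\in\mathcal S(U,C)$, and let $v$ be a vertex of $U$. Then the linear part of $T$ belongs to $\mathcal L(P,K)$, where*
$$P=\operatorname{cone}(U-v),\qquad K=\operatorname{cl}\operatorname{cone}(C-T(v))$$
*are the tangent cones at $v$ and $T(v)$.*

*Proof.* By monotonicity, the linear part $A$ belongs to $\mathcal S(U-v,K)$. Hence all consequences of $(U-v,K,A)$ belong to $\mathcal S(U_m,C_m)$. This set consists of feasible maps and has a formulation of size polynomial in $m$. So the second case of Theorem 1 cannot occur. □

**Theorem 3.** *Every tractable invariant method $\mathcal S$ satisfies*
$$\mathcal S(U,C)\subseteq\mathcal L(U,C)\qquad\text{for all }U,C.$$
*In particular, if it accepts (P) for some $x$, then (1) is solvable for that $x$. The method $\mathcal L$ is the only tractable invariant method that is exact on generalized simplices.*

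*Proof.* Let $T\in\mathcal S(U,C)$, so that $\hat T\in\mathcal S(U^\triangle,\hat C)$. The origin is a vertex of $U^\triangle$, because $U$ contains no line. The tangent cones there are $\hat U$ and $\hat C$. Theorem 2 gives $\hat T=\sum_js_jy_j$ on $\hat U$, with $s_j\ge0$ and $y_j\in\hat C$. Restricting to $\lambda=1$ gives (2).

For uniqueness, let $T$ satisfy (2), and scale $y_j=(z_j,t_j)$ so that $t_j\in\{0,1\}$. Then $T$ is the composition of
$$\zeta\mapsto(s_j(\zeta))_j\qquad\text{and}\qquad \alpha\mapsto\sum_j\alpha_jz_j.$$
The first map sends $U$ into the generalized simplex $\{\alpha\ge0\mid\sum_jt_j\alpha_j=1\}$, and the second sends that set into $C$. A monotone method that is exact on generalized simplices therefore accepts $T$. □

Each of the three properties is needed. Section 4.1 shows that $\mathcal L$ rejects the identity map of the square $[-1,1]^2$. Each of the following methods accepts it.

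- The exact method is invariant, but not tractable.
- Allowing products $s_js_j'$ of two nonnegative affine functions in (2) gives a monotone tractable method. It accepts the identity of the square by bilinear interpolation of the vertices.
- One may enumerate the vertices when $U$ is a square or an iterated pyramid over a square, and use $\mathcal L$ otherwise. This method is homogeneous and tractable.

## 3 The Lower Bound

### 3.1 Reduction to a Bilinear Form

A *standard cone* is a cone $\{\zeta\in\mathbb R^L_+\mid D\zeta=0\}$ that contains a strictly positive vector, where $D\in\mathbb Z^{q\times L}$ has full row rank. A bilinear form $\beta$ on the product of two standard cones is *elementary* if there is an entrywise nonnegative matrix $B$ with $\beta(\zeta,\zeta')=\zeta^\top B\zeta'$ on that product.

**Lemma 3.** *Let $P$ be a pointed polyhedral cone that spans a space $E$. Let $K\subseteq\mathbb R^p$ be a closed convex cone, and let $A:E\to\mathbb R^p$ be linear with $A\notin\mathcal L(P,K)$. Fix a basis of $E$. Then there are a full-dimensional rational polyhedral cone $P_0\subseteq P$ and a linear map $V:\mathbb R^p\to E$ with*
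$$V(K)\subseteq P_0,\qquad \operatorname{tr}(VA)<0.$$

*Proof.* Let $\ell_1,\dots,\ell_s$ be nonzero generators of $P^*$, and put
$$\mathcal M=\Big\{\sum_j\ell_j(\cdot)\,y_j\ \Big|\ y_j\in K\Big\}.$$
Then $A\notin\mathcal M$.

We claim that $\mathcal M$ is closed. Since the $\ell_j$ span $E^*$, the cone $\mathcal M$ contains every linear map into the lineality space of $K$. We may therefore factor out that space and assume that $K$ is pointed. Fix $u\in\operatorname{int}P$. A bound on $\sum_j\ell_j(u)y_j$ then bounds every $y_j$, which proves the claim.

Separation gives a linear map $S:\mathbb R^p\to E$ such that $\operatorname{tr}(SA)<0$ and $\ell_j(Sy)\ge0$ for all $j$ and all $y\in K$. Thus $S(K)\subseteq P$.

Take $e\in\operatorname{int}P^*$ and set $J(z)=z+\varepsilon e(z)u$. For small $\varepsilon>0$, the map $V=JS$ still satisfies $\operatorname{tr}(VA)<0$. The map $J$ sends each nonzero generator of $P$ into $\operatorname{int}P$. Enclose each of these images in a full-dimensional simplex inside $P$ with rational vertices, and let $P_0$ be generated by all these vertices. □

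Let $\ell_1,\dots,\ell_L$ now denote nonzero rational generators of $P_0^*$, and let $g_1,\dots,g_{L'}$ be nonzero rational generators of $P_0$. The coordinates $(\ell_l(z))_l$ and $(w(g_{l'}))_{l'}$ identify $P_0$ and $P_0^*$ with standard cones. Define
$$\beta(z,w)=w(VAz). \tag{3}$$
If $A(P)\subseteq K$, this form is nonnegative on $P_0\times P_0^*$. It is not elementary. Otherwise $VA=\sum B_{ll'}\,\ell_l(\cdot)\,g_{l'}$ with $B\ge0$, and this map has trace $\sum B_{ll'}\ell_l(g_{l'})\ge0$.

### 3.2 Sum-of-Squares Degree

Call a map from $\{0,1\}^r$ into a standard cone *local* if each of its coordinates is a sum of nonnegative functions of at most five bits.

**Theorem 4.** *Let $\beta$ be a bilinear form on standard cones $P,P'$ that is not elementary. For every $k$ there are local maps $F:\{0,1\}^r\to P$ and $F':\{0,1\}^{r'}\to P'$ such that*
$$\psi(\xi,\xi')=\beta(F(\xi),F'(\xi'))$$
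*is not a sum of squares of polynomials of degree at most $k$.*

The proof represents integer points of $P=\{\zeta\ge0\mid D\zeta=0\}$ by particles on a network with node set $\mathbb N$. Let $\mathcal G$ be the group of pairs $x=(a,\phi)$ of finitely supported functions $a:\mathbb N\to\mathbb Z^L$ and $\phi:\mathbb N^2\to\mathbb Z^q$ such that
$$\phi(i,j)=-\phi(j,i),\qquad \sum_j\phi(i,j)=Da(i). \tag{4}$$
We use the following terms.

- The *star* of node $i$ is $(a(i),\phi(i,\cdot))$. The *support* of $x$ is the set of nodes with a nonzero star.
- A *circulation* is an element with $a=0$.
- A *configuration* is an element with every $a(i)\in\{0,e_1,\dots,e_L\}$. If $a(i)=e_l$, node $i$ is *occupied* by a particle of type $l$.
- The *count* of $x$ is $h(x)=\sum_ia(i)$.

By (4), the count of a configuration lies in $P\cap\mathbb Z^L$. Conversely, every placement of particles whose count lies in $P$ extends to a configuration supported on the occupied nodes: route all flow to one of those nodes.

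Suppose that $x$ has a particle of type $l$ at $v$, and that $u,v'$ are distinct unoccupied nodes. The corresponding *move* is the element of $\mathcal G$ with
$$a(v)=-e_l,\qquad a(v')=e_l,\qquad \phi(v',u)=\phi(u,v)=D_l,$$
and no other nonzero entries except those forced by antisymmetry. Adding it to $x$ moves the particle from $v$ to $v'$ through $u$.

A map $G$ from configurations to a real Hilbert space is *regular of degree $k$* if it has three properties.

- **(G1)** The product $\langle G(x),G(y)\rangle$ is unchanged if the same finite permutation of nodes is applied to $x$ and $y$, or if the same circulation is added to both.
- **(G2)** There is a constant $M$ with $\|G(x)\|^2\le M\|h(x)\|_1$ for all $x$.
- **(G3)** Suppose that $w_1,\dots,w_J\in\mathcal G$ have pairwise disjoint supports, and that $x+\sum_t\sigma_tw_t$ is a configuration for every $\sigma\in\{0,1\}^J$. Then $G(x+\sum_t\sigma_tw_t)$ is a polynomial in $\sigma$ of degree at most $k$.

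The following lemma is the core of the argument. Its proof is in Appendix A.

**Lemma 4.** *If $G$ is regular of degree $k$, then there are $\nu_1,\dots,\nu_L\ge0$ such that*
$$\|G(x)\|^2=\sum_l\nu_l\,h_l(x)$$
*for every configuration $x$. Moreover, $\nu_l=\frac12\|G(x+w)-G(x)\|^2$ for every configuration $x$ and every move $w$ of a particle of type $l$ in $x$.*

*Proof of Theorem 4.* We construct local maps for each network size $n$, and then let $n$ grow.

*Step 1: encoding.* Let $\mathcal X_n$ be the set of configurations supported in $[n]$ whose flow entries are at most $2n^2$ in absolute value. Encode them by the bits $a(i)_l$ and the binary digits of $\phi(i,j)_s+2n^2$ for $i<j$ and $s\in[q]$. For an arbitrary bit string $\xi$, the same formulas define $a$, an antisymmetric $\phi$, and $h(\xi)=\sum_ia(i)$. The balance equations in (4) may then fail.

Each scalar balance equation is an integer linear equation in the bits of one star. Complementing bits where necessary, write it as
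$$\sum_{t=1}^\tau c_t\lambda_t=c_0,$$
with literals $\lambda_t$ and integers $c_t\ge0$. The zero configuration satisfies it, so $0\le c_0\le\sum_{t\ge1}c_t$. Choose $\omega$ with $2^\omega>\sum_{t\ge1}c_t$, and let $c_{t,j}$ be the binary digits of $c_t$.

Introduce bits $\alpha_{t,j}$ for the partial sums and $\theta_{t,j}$ for the carries. Their boundary values are the constants $\alpha_{0,j}=0$, $\alpha_{\tau,j}=c_{0,j}$ and $\theta_{t,0}=\theta_{t,\omega}=0$. Consider the residuals
$$\alpha_{t-1,j}+c_{t,j}\lambda_t+\theta_{t,j}-\alpha_{t,j}-2\theta_{t,j+1},\qquad t\in[\tau],\quad 0\le j<\omega.$$
Each depends on at most five bits. Their sum with weights $2^j$ is identically $\sum_tc_t\lambda_t-c_0$. If the balance equation holds, binary addition gives values of the new bits for which all residuals vanish.

We obtain an encoding $\iota:\mathcal X_n\to\{0,1\}^r$ in which every bit is a function of a single star. Denote the residuals of all balance equations by $\rho_e$. When the balance equations are summed over the nodes, the flows cancel. Hence there are vectors $v_e\in\mathbb R^q$ with
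$$Dh(\xi)=\sum_e\rho_e(\xi)\,v_e\qquad\forall\xi\in\{0,1\}^r.$$

Because $D$ has full row rank and a strictly positive kernel vector, $D\mathbb R^L_+=\mathbb R^q$. Choose $\kappa_e^\pm\ge0$ with $D\kappa_e^\pm=\mp v_e$, and put
$$F_n(\xi)=h(\xi)+\sum_e\Big(\max\{\rho_e(\xi),0\}\,\kappa_e^++\max\{-\rho_e(\xi),0\}\,\kappa_e^-\Big).$$
Then $F_n\ge0$ and $DF_n=0$, so $F_n$ is a local map into $P$. Also $F_n(\iota(x))=h(x)$ for $x\in\mathcal X_n$. Construct $\iota'$ and $F_n'$ for $P'$ in the same way.

*Step 2: passing to the limit.* Suppose that for some $k$ and every $n$,
$$\beta(F_n(\xi),F_n'(\xi'))=\|g_n(\xi,\xi')\|^2,$$
where $g_n$ is a vector of polynomials of degree at most $k$. We show that $\beta$ is elementary.

Let $\pi$ be a uniformly random permutation of $[n]$. Let $c$ be a random circulation on $[n]$ whose entries $c(i,j)$, $i<j<n$, are independent and uniform on $\{-n,\dots,n\}^q$. These entries determine the remaining ones, which are at most $n^2$ in absolute value. Choose $\pi',c'$ likewise for $P'$, with all four objects independent.

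For fixed configurations $x,x'$ and large $n$, define the random vector
$$G_n(x,x')=g_n\big(\iota(\pi x+c),\,\iota'(\pi'x'+c')\big).$$
For every outcome, its squared norm equals $\beta(h(x),h(x'))$. There are only countably many configurations. So, along a subsequence, all the products
$$\mathbb E\,\langle G_n(x,x'),G_n(y,y')\rangle \tag{6}$$
converge. The limit is a positive semidefinite kernel, and hence the Gram kernel of vectors $G(x,x')$ in a Hilbert space. These vectors satisfy
$$\|G(x,x')\|^2=\beta(h(x),h(x')). \tag{7}$$

For large $n$, expression (6) is unchanged if a fixed finite permutation is applied to $x$ and $y$. Adding a fixed circulation $\gamma$ to $x$ and $y$ replaces $c$ by $c+\pi\gamma$. Conditionally on $\pi$, this changes the law of $c$ by $O(1/n)$ in total variation. The integrand in (6) is bounded independently of $n$, so the limit is unchanged. The same statements hold for $x'$ and $y'$.

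Next consider a cube $x+\sum_t\sigma_tw_t$ as in (G3). Each star is affected by at most one $w_t$. Each bit of the encoding therefore depends on at most one $\sigma_t$, and $G_n$ has degree at most $k$ in $\sigma$. Equivalently, its alternating sums over faces of dimension $k+1$ vanish. This property passes to the limit, and it holds in the second argument as well.

*Step 3: additivity in both arguments.* By (7) and Step 2, $G(\cdot,x')$ is regular for every $x'$. For each $l$, fix a configuration $x_l$ and a move $w_l$ of a particle of type $l$ in $x_l$. These exist because $P$ contains a strictly positive integer vector. Set
$$G_l(x')=\tfrac1{\sqrt2}\big(G(x_l+w_l,x')-G(x_l,x')\big).$$
Lemma 4 gives
$$\beta(h(x),h(x'))=\sum_lh_l(x)\,\|G_l(x')\|^2.$$

Each $G_l$ is regular in $x'$. Properties (G1) and (G3) follow from Step 2, and (G2) follows from $\|G_l(x')\|^2\le2\beta(h(x_l),h(x'))$. A second application of Lemma 4 gives
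$$\|G_l(x')\|^2=\sum_{l'}B_{ll'}h_{l'}(x'),\qquad B_{ll'}\ge0.$$
Thus $\beta(\zeta,\zeta')=\zeta^\top B\zeta'$ for all integer points of $P\times P'$. These points generate the two cones, so $\beta$ is elementary. This contradiction proves the theorem. □

### 3.3 Size of Safe Approximations

The *psd rank* of a nonnegative matrix $M$ is the least $s$ for which $M_{ij}=\operatorname{tr}(X_iY_j)$ with positive semidefinite matrices $X_i,Y_j$ of order $s$.

For $\psi:\{0,1\}^r\to\mathbb R_+$, let $M_m^\psi$ be the matrix with entries $\psi(\xi_S)$. Its rows are indexed by the subsets $S\subseteq[m]$ of size $r$, and its columns by $\xi\in\{0,1\}^m$. Theorem 1.8 of Lee et al. (2015) implies the following. If $\psi$ is not a sum of squares of polynomials of degree at most $k$, then there is $c_\psi>0$ with
$$\operatorname{rank}_{\rm psd}(M_m^\psi)\ge c_\psi\,(m/\log m)^{k/2}\qquad\forall m\ge2r. \tag{8}$$

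We also need a version of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013). It is proved in Appendix B.

**Lemma 5.** *Let $\Gamma$ have a conic formulation of size $N\ge1$. Take finitely many points $T_i\in\Gamma$ and linear functions $\ell_j$ that are nonnegative on $\Gamma$, and suppose that $\ell_j(T_i)\le1$. For $0<\varepsilon\le1$, the matrix with entries $\ell_j(T_i)+\varepsilon$ has psd rank $O(N^4/\varepsilon^3)$.*

*Proof of Theorem 1, part 2.* Apply Lemma 3 to $P=\operatorname{cone}U$, and let $\beta$ be the form (3). Fix $k$. Theorem 4 supplies local maps $F$ into $P_0$ and $F'$ into $P_0^*$, and a nonnegative function $\psi$ of $r+r'$ bits.

After scaling $F$, we may assume that $\psi\le1$. Sums of squares of polynomials of degree at most $k$ form a closed cone of functions on the cube. So there is $\varepsilon\in(0,1]$ such that $\psi+\varepsilon$ also lies outside this cone.

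For $S\subseteq[m]$ of size $r+r'$, let $S_1$ consist of its first $r$ elements and $S_2$ of the rest. Define linear maps
$$W_S(\mu)=\mu\big(F(\xi_{S_1})\big),\qquad V_S(y)=\big[\xi\mapsto F'(\xi_{S_2})(Vy)\big],$$
where $\mu$ acts coordinatewise on the vector-valued polynomial $F(\xi_{S_1})$.

The standard coordinates of $F(\xi_{S_1})$ lie in $C_m$. Hence $W_S(U_m)$ is a polytope in $P_0\subseteq\operatorname{cone}U$, and $\eta W_S(U_m)\subseteq U$ for small $\eta>0$.

For $y\in K$, the vector $Vy$ is a nonnegative combination of the generators $g_{l'}$ of $P_0$. So $V_S(y)$ is a nonnegative combination of the standard coordinates of $F'(\xi_{S_2})$, and $V_S(K)\subseteq C_m$. It follows that
$$T_S=(\eta^{-1}V_S)\circ A\circ(\eta W_S)$$
is a consequence of $(U,K,A)$.

Let $\Gamma$ be a set of feasible maps that contains all consequences and has a formulation of size $N(m)$. For $\xi\in\{0,1\}^m$, the linear function $\ell_\xi(T)=\delta_\xi(T(\delta_\xi))$ is nonnegative on $\Gamma$. Moreover,
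$$\ell_\xi(T_S)=F'(\xi_{S_2})\big(VAF(\xi_{S_1})\big)=\psi(\xi_S).$$
Lemma 5 and (8), applied to $\psi+\varepsilon$, give $N(m)=\Omega\big((m/\log m)^{k/8}\big)$. Since $k$ was arbitrary, the proof is complete. □

## 4 Theoretical Applications

### 4.1 Norm Constraints

For $1\le s\le\infty$, consider
$$\|\zeta\|_s\le x\lambda\qquad\forall(\zeta,\lambda):\ \|\zeta\|_\infty\le\lambda\le1,\quad\zeta\in\mathbb R^n, \tag{9}$$
with $C=\{(z,t)\mid\|z\|_s\le t\}$. The constraint holds if and only if $x\ge n^{1/s}$.

Suppose that a monotone tractable method accepts (9). Theorem 2, applied at the origin, gives
$$(\zeta,x\lambda)=\sum_{j,\pm}(\lambda\pm\zeta_j)\,(z_j^\pm,t_j^\pm),\qquad\|z_j^\pm\|_s\le t_j^\pm.$$
Comparing coefficients shows that $z_j^+-z_j^-=e_j$. Therefore
$$x=\sum_j(t_j^++t_j^-)\ge n.$$

The same calculation applies to $\mathcal L$ on the box $\lambda=1$. So every tractable invariant method requires $x\ge n$ there too. For $s=\infty$, $n=2$ and $x=1$, this shows that $\mathcal L$ rejects the identity of the square and of the cone over it.

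For $s=2$ the loss is a factor $\sqrt n$. The semidefinite bound of Nesterov (1998) estimates the maximal Euclidean norm of any linear map on a box within a factor $\sqrt{\pi/2}$. That bound therefore cannot be extended to a tractable invariant method.

### 4.2 Sum-of-Max Constraints

Take the budget set $U=\{\zeta\in\mathbb R^3\mid\|\zeta\|_1\le1\}$ and the constraint
$$|\zeta_1|+|\zeta_2|\le1-\zeta_3,$$
with $C=\{(z,t)\in\mathbb R^2\times\mathbb R\mid |z_1|+|z_2|\le t\}$. This instance is feasible. At the vertex $e_3$, its linear part is an isomorphism between two cones over squares. By Theorem 2 and Section 4.1, no monotone tractable method accepts it.

The following corollary generalizes this example. A cone is *proper* if it is closed, convex, pointed and full-dimensional.

**Corollary 1.** *Let $U$ be a polytope and let $C$ be a proper cone that is not simplicial. A monotone tractable method can be exact for $(U,C)$ only if $U$ is simple. A tractable invariant method can be exact only if $U$ is a simplex.*

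*Proof.* For any two nonsimplicial proper cones $P$ and $C$, some linear map sends $P$ into $C$ without being a sum of rank-one maps that do so (Aubrun et al., 2021, Corollary 1). Such a map lies outside $\mathcal L(P,C)$, as one sees by taking linear parts in (2).

For the first claim, apply this with $P$ the tangent cone at a nonsimple vertex, and use Theorem 2. For the second, take $P=\hat U$ and use Theorem 3. □

### 4.3 Geometric Programming

Let $H$ be a Hadamard matrix of order $n$, and let $A$ consist of the $p=2n$ rows of $H/n$ and $-H/n$. Consider
$$\log\sum_{i=1}^pe^{(A\zeta)_i}\le x\qquad\forall\zeta\in[-1,1]^n,$$
with $C$ the epigraph of the log-sum-exp function. We have $\|H\zeta\|_2\le n$, and $\cosh u\le1+u^2$ for $|u|\le1$. So the constraint holds for $x=\log p+1/n$. We show that every tractable invariant method requires $x\ge\log p+1/4$.

By Theorem 3, acceptance gives $y_j^\pm\in\hat C$ with
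$$y_j^+-y_j^-=(A_j,0,0),\qquad\sum_j(y_j^++y_j^-)=(0,x,1).$$
The probability vectors $w_j^\pm=(\mathbf 1\pm nA_j/2)/p$ have entropy at least $\log p-1/4$. Hence
$$\ell_j^\pm(z,v,t)=v-(w_j^\pm)^\top z-(\log p-1/4)\,t$$
is nonnegative on $\hat C$. The average $\ell=\frac12(\ell_j^++\ell_j^-)$ does not depend on $j$, and
$$\ell(y_j^++y_j^-)\ge\tfrac12(\ell_j^--\ell_j^+)(y_j^+-y_j^-)=\frac1{2n}.$$
Summing over $j$ gives $x-\log p+1/4\ge1/2$.

### 4.4 Two-Stage Problems

Consider a two-stage constraint with fixed recourse,
$$\forall\zeta\in U\ \ \exists y:\quad Ry\ge T(\zeta).$$
It is the instance with $C=\operatorname{range}R-\mathbb R^p_+$. Here $\mathcal L$ accepts $T$ exactly when an affine policy is feasible.

Indeed, if $T=\sum_js_jz_j$ with $z_j\le Ry_j$, then $y(\zeta)=\sum_js_j(\zeta)y_j$ is a feasible policy. Conversely, a feasible affine policy has nonnegative affine slacks. Each coordinate of the policy is a difference of two nonnegative affine functions on $U$, because $U$ contains no line. Together these give (2).

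Theorem 3 therefore shows that, for fixed recourse and polyhedral uncertainty, every first-stage decision accepted by a tractable invariant method admits an affine policy.

## 5 Conclusions

The approximation of Roos et al. is derived from a convenient restriction of the decision rules. We have shown that it is determined by its properties: it is the strongest method that is monotone, homogeneous and of polynomial conic size. Tractable methods that improve on it must violate monotonicity, or else depend on how the uncertainty set is normalized. In the latter case, as long as they are monotone, they still gain nothing to first order at a vertex.

Three questions remain open. Our compactness argument gives a superpolynomial bound but no explicit rate. An effective version, combined with recent work of Kothari and Lin (2026), might give an exponential one. We also do not know whether an analogue of Theorem 3 holds for arbitrary polynomial-time algorithms under a complexity assumption. Finally, it would be valuable to describe all monotone tractable methods away from the vertices.

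## A Proof of Additivity

*Proof of Lemma 4.* We begin with a symmetrization argument in the style of Minsky and Papert (1969).

Let $x,y,w$ be configurations, with the support of $w$ disjoint from those of $x$ and $y$. Choose permuted copies $w_1=w,w_2,\dots$ whose supports are disjoint from each other and from those of $x$ and $y$. Put $w^{(J)}=w_1+\dots+w_J$. Then
$$\langle G(x+w^{(J)}),G(y)\rangle\quad\text{and}\quad\langle G(x+w^{(J)}),G(y+w^{(J)})\rangle\quad\text{are polynomials in }J\ge0. \tag{10}$$
To see this, replace $w^{(J)}$ by $\sum_t\sigma_tw_t$ with $\sigma\in\{0,1\}^{J_0}$. Both expressions have degree at most $2k$ in $\sigma$ by (G3), and are symmetric in $\sigma$ by (G1). They are therefore polynomials of degree at most $2k$ in $\sum_t\sigma_t$. These polynomials agree for all $J_0\ge2k$.

*Step 1: if the support of a circulation $\gamma$ contains no occupied node of $x$, then $G(x+\gamma)=G(x)$.*

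Configurations with the same particles at the same nodes differ by a circulation. By (G1), we may thus evaluate $\|G(x+\gamma)-G(x)\|$ with $x$ supported on its occupied nodes. The polynomial $J\mapsto\langle G(x+\gamma^{(J)}),G(x)\rangle$ is bounded by (G2), so it is constant. Hence $\langle G(x+\gamma),G(x)\rangle=\|G(x)\|^2$. Since $\|G(x+\gamma)\|=\|G(x)\|$, the claim follows.

*Step 2: if $x$ and $y$ have disjoint supports, then $\langle G(x),G(y)\rangle=0$.*

The polynomial $J\mapsto\langle G(x^{(J)}),G(y)\rangle$ is $O(\sqrt J)$ by (G2), so it is constant. It vanishes at $J=0$, because $G(0)=0$.

*Step 3: the effect of moves.*

Let $x$ have count $h$. Let $w,w'$ be moves of particles of types $l,l'$ in $x$ that use disjoint triples of nodes. By (G1), the quantities
$$
\begin{aligned}
\nu_l(h)&=\tfrac12\|G(x+w)-G(x)\|^2,\\
s_{ll'}(h)&=\|G(x+w+w')-G(x+w)-G(x+w')+G(x)\|^2
\end{aligned}
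$$
depend only on $h$ and the types. Indeed, any two choices are related by a permutation and a circulation. The first quantity is defined whenever $h_l\ge1$, and the second whenever $x$ has two such particles.

Put $n=\|h\|_1$. Choose one move $w_t$ for each particle $t\in[n]$, using pairwise disjoint triples of nodes, and let $l(t)$ be the type of particle $t$. Write $x_\sigma=x+\sum_t\sigma_tw_t$. By (G3), there is a Fourier expansion
$$G(x_\sigma)=\sum_{|I|\le k}G_I\,(-1)^{\sum_{t\in I}\sigma_t}.$$
Every $x_\sigma$ has count $h$. Averaging over $\sigma$ therefore gives $\sum_I\|G_I\|^2\le Mn$, together with
$$\nu_{l(t)}(h)=2\sum_{I\ni t}\|G_I\|^2,\qquad s_{l(t)l(t')}(h)=16\sum_{I\ni t,t'}\|G_I\|^2\quad(t\ne t'). \tag{11}$$
Consequently,
$$\sum_lh_l\,\nu_l(h)\le2kMn,\qquad\sum_{t<t'}s_{l(t)l(t')}(h)\le8k^2Mn. \tag{12}$$

Let $h,h'$ be counts with $h_l,h'_l\ge1$. By (10), $\nu_l(h+Jh')$ is a polynomial in $J$. It is bounded by (12), so it is constant. Thus $\nu_l(h)=\nu_l(h+h')=\nu_l(h')$. We denote this common value by $\nu_l$, which proves the last assertion of the lemma.

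Similarly, $s_{ll'}((J+1)h)$ is a polynomial in $J$. The number of pairs of particles of types $l,l'$ grows quadratically in $J$, so (12) shows that this polynomial is $O(1/J)$. It is therefore zero. By (11), $G_I=0$ whenever $|I|\ge2$. It follows that
$$\mathbb E_\sigma\|G(x_\sigma)-G(x_{\mathbf 1-\sigma})\|^2=4\sum_t\|G_{\{t\}}\|^2=2\sum_lh_l\nu_l. \tag{13}$$

*Step 4: opposite vertices of the cube are orthogonal.*

Put $y=x_\sigma$ and $\bar y=x_{\mathbf 1-\sigma}$. Let $O$ and $\bar O$ be their sets of occupied nodes, and let $Z$ be the set of middle nodes of the moves. These three sets are pairwise disjoint. We can write
$$\bar y-y=\alpha+\bar\alpha,$$
where $\alpha\in\mathcal G$ carries every particle from $O$ to $Z$ and is supported in $O\cup Z$. Likewise, $\bar\alpha$ carries every particle from $Z$ to $\bar O$ and is supported in $Z\cup\bar O$.

Choose configurations $y_0,z_0,\bar y_0$ supported on $O,Z,\bar O$, with the same particles as $y$, $y+\alpha$ and $\bar y$, respectively. Then
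$$\gamma=y_0+\alpha-z_0,\qquad\bar\gamma=z_0+\bar\alpha-\bar y_0$$
are circulations whose supports avoid $\bar O$ and $O$, respectively. Furthermore,
$$(y+\bar\gamma)-y_0=(\bar y-\gamma)-\bar y_0,$$
and this common value is a circulation. Applying Step 1, then (G1), then Step 2 gives
$$\langle G(y),G(\bar y)\rangle=\langle G(y+\bar\gamma),G(\bar y-\gamma)\rangle=\langle G(y_0),G(\bar y_0)\rangle=0.$$

By (G1), both $G(y)$ and $G(\bar y)$ have the same norm as $G(x)$. The left side of (13) therefore equals $2\|G(x)\|^2$, which completes the proof. □

## B Factorization of Conic Formulations

*Proof of Lemma 5.* Replace the product cone by its smallest face that contains the affine section. This face is a product of faces of the factors, and the section meets its relative interior. Conic duality then gives
$$\ell_j(T_i)=c_j+\sum_s\langle a_s(i),b_s(j)\rangle.$$
Here $c_j\ge0$, the vector $a_s(i)$ lies in the $s$-th face, and $b_s(j)$ lies in the dual of that face.

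Faces of semidefinite cones are isomorphic to semidefinite cones. The constant terms and the semidefinite factors together thus form a matrix of psd rank at most $N+1$. Each of the at most $N$ remaining factors contributes a matrix $M_s$ of rank at most three, with entries in $[0,1]$.

Put $\eta=\varepsilon/N$, and equip the row space of $M_s$ with the maximum norm. Its rows are covered by at most $(9/\eta)^3$ balls of radius $\eta/3$ centered at rows. By Auerbach's lemma, each ball lies in a parallelepiped with at most eight vertices, all within distance $\eta$ of its center.

Every row of $M_s$ is therefore a convex combination of $O(\eta^{-3})$ fixed vectors whose entries are at least $-\eta$. After adding $\eta$ to every entry of $M_s$, we obtain a matrix of nonnegative rank $O(\eta^{-3})$.

Psd rank is subadditive and is at most the nonnegative rank. Summing over the factors, and adding the unused part of $\varepsilon$ as a constant matrix, gives the bound $O(N^4/\varepsilon^3)$. □
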